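# A SHORT PROOF OF THE STRONG CONVERGENCE OF ISHIKAWA ITERATIONS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cianciaruso, Marino and Muglia proved that an Ishikawa-type scheme converges strongly to a common solution, assumed to exist, of a monotone equilibrium problem and a nonexpansive fixed point problem in a Hilbert space. We give a short, self-contained proof under their hypotheses, two of which are not needed: $r_n-r_{n-1}\to0$ and the self-adjointness of $A$. The one unfavourable term in the error estimate is small outside an explicit ball that contains no common solution. Inside that ball it is outweighed by a fixed decrease of the error. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no auxiliary lemma on sequences.

**Key Words and Phrases:** equilibrium problem, nonexpansive mapping, variational inequality, viscosity approximation, strong convergence.

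**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. The mapping $T:H\to H$ is nonexpansive, that is, $1$-Lipschitz, and $Fix(T)$ is its fixed point set. The mapping $f:H\to H$ is an $\alpha$-contraction, that is, $\alpha$-Lipschitz with $0\le\alpha<1$. The bounded linear operator $A$ is strongly positive with coefficient $\bar\gamma>0$:

$$\langle Ax,x\rangle\ge\bar\gamma\|x\|^2\quad\forall\,x\in H.$$

We fix $\gamma>0$ with $\gamma\alpha<\bar\gamma$.

Building on the methods of Moudafi [9] and Xu [15], Marino and Xu [8] used the iteration

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n$$

to solve the variational inequality for $A-\gamma f$ over $Fix(T)$.

A bifunction $G:H\times H\to\mathbb R$ supplies a second constraint. Put

$$EP(G)=\{x\in H: G(x,y)\ge0\ \ \forall\,y\in H\},\qquad \Omega=Fix(T)\cap EP(G).$$

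Viscosity schemes for finding a point of $\Omega$ were studied by S. Takahashi and W. Takahashi [14] and by Plubtieng and Punpaeng [10]. Cianciaruso, Marino and Muglia [5] added an averaging step:

$$\begin{cases}
x_0\in H,\\
G(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall\,y\in H,\\
y_n=\beta_nx_n+(1-\beta_n)Tu_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n.
\end{cases}\tag{1.1}$$

They assume that $\Omega\ne\emptyset$, that $A$ is self-adjoint, that $r_n-r_{n-1}\to0$, and that conditions (E1)–(E4), (R1), (A1), (B1) below hold. Their main result [5, Theorem 3.3] is that $(x_n)$ and $(u_n)$ converge strongly to the unique $z\in\Omega$ such that

$$\langle\gamma f(z)-Az,\,p-z\rangle\le0\quad\forall\,p\in\Omega.\tag{1.2}$$

Their proof bounds the iterates, compares resolvents with different parameters, and obtains asymptotic regularity from Suzuki's lemma [13]. It then locates the weak cluster points with Opial's lemma and concludes with Xu's lemma on real sequences [15].

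A shorter route to theorems of this kind is due to Maingé [7]. It was condensed into one lemma by Saejung and Yotkaew [12] and developed for strongly quasi-nonexpansive sequences by Saejung and Wongchan [11] and by Aoyama and Kohsaka [1]. See [2, Lemma 3.1] for a recent lemma with the same purpose. This route avoids asymptotic regularity. It still takes one estimate to bound the iterates, a second estimate for the squared error, and a selection of indices to deal with an error that need not be monotone. A known variant divides the residual by $\alpha_n$ and keeps it inside the error term of Xu's lemma. We recall this device from work on split feasibility problems such as [17].

In this paper a single estimate for $s_n=\|x_n-z\|^2$ does the work. For some $\mu>0$ and each $\varepsilon>0$, we show directly that

$$s_{n+1}\le(1-\mu\alpha_n)s_n+2\varepsilon\alpha_n\quad\text{for all large }n,\tag{1.3}$$

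from which convergence is immediate. The usual obstacle to (1.3) is the linear term $\langle\gamma f(z)-Az,y_n-z\rangle$, which is large on a half-space. We spend part of the strong monotonicity of $A-\gamma f$ to turn this term into a concave quadratic, which is at least $\varepsilon$ only on a *ball* disjoint from $\Omega$. The ball is weakly compact, so whenever $y_n$ lies in it, the passage from $x_n$ to $y_n$ lowers the error by a fixed amount. That amount eventually exceeds any multiple of $\alpha_n$. This one observation removes both the boundedness step and the selection of indices.

The supporting facts are standard, and we include their proofs. Lemma 2.1 combines Minty's argument (see [4]) with the description of a fixed point set by half-spaces (see [3]). Lemma 2.2 is the classical contraction argument for variational inequalities. Computations like those in Lemma 3.1 and Corollary 3.2 occur in [1, 5, 14]. A uniform decrease away from the solution set is also the idea behind the quasi-shrinking mappings of Yamada and Ogura [16]. There it is a hypothesis, whereas we need it only on a ball, where it holds automatically. Our contribution is the reduction to that ball and the resulting proof of Theorem 3.3.

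## 2. Preliminary results

Besides Banach's contraction principle, we use the following textbook facts.

- Bounded closed convex subsets of $H$ are weakly sequentially compact, and convex lower semicontinuous functions are weakly lower semicontinuous.
- The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. A point $z\in K$ equals $P_Kx$ exactly when $\langle x-z,p-z\rangle\le0$ for all $p\in K$.

The conditions on $G$ are those of [5]. For all $x,y,v\in H$:

(E1) $G(x,x)=0$;

(E2) $G(x,y)+G(y,x)\le0$;

(E3) $\limsup_{t\to0^+}G(tv+(1-t)x,y)\le G(x,y)$;

(E4) $G(x,\cdot)$ is convex and lower semicontinuous.

For $v\in H$ put $h_v(p)=\|Tv-p\|^2-\|v-p\|^2$. The quadratic terms in $p$ cancel, so $h_v$ is continuous and affine.

**Lemma 2.1.** *Assume (E1)–(E4). Then $p\in\Omega$ if and only if*

$$G(v,p)\le0\quad\text{and}\quad h_v(p)\le0\qquad\forall\,v\in H.\tag{2.1}$$

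*In particular, $\Omega$ is closed and convex.*

*Proof.* If $p\in\Omega$, then (2.1) follows from (E2) and the nonexpansiveness of $T$. Conversely, assume (2.1). The choice $v=p$ gives $Tp=p$. For $y\in H$, $0<t<1$ and $v=ty+(1-t)p$, conditions (E1) and (E4) give

$$0=G(v,v)\le tG(v,y)+(1-t)G(v,p)\le tG(v,y).$$

Hence $G(v,y)\ge0$, and (E3) yields $G(p,y)\ge0$. □

**Lemma 2.2.** *Assume (E1)–(E4) and $\Omega\neq\emptyset$. Then exactly one $z\in\Omega$ satisfies (1.2).*

*Proof.* The mapping $F=A-\gamma f$ is Lipschitz with constant $\ell=\|A\|+\gamma\alpha$, and $\langle Fx-Fy,x-y\rangle\ge(\bar\gamma-\gamma\alpha)\|x-y\|^2$. Therefore, for $t>0$,

$$\|(I-tF)x-(I-tF)y\|^2\le\big(1-2t(\bar\gamma-\gamma\alpha)+t^2\ell^2\big)\|x-y\|^2.$$

So $P_\Omega(I-tF)$ is a contraction for small $t>0$. Its fixed points are precisely the solutions of (1.2) in $\Omega$. □

## 3. Main result

In this section $G$ satisfies (E1)–(E4), $\Omega\ne\emptyset$, and $z$ is the point given by Lemma 2.2. The parameters $r_n>0$ and $\alpha_n,\beta_n\in\,]0,1[$ satisfy:

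(R1) $\liminf_n r_n>0$;

(A1) $\alpha_n\to0$ and $\sum_n\alpha_n=+\infty$;

(B1) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

In particular, $\inf_nr_n>0$ and $\inf_n\beta_n(1-\beta_n)>0$.

Let $(x_n)$, $(u_n)$, $(y_n)$ be any sequences satisfying (1.1). It is classical [4, 6] that under (E1)–(E4) the inequality in (1.1) has exactly one solution $u_n$ for each $x_n\in H$ and $r_n>0$. This makes the scheme well defined, but it is not used in the proofs. Set

$$s_n=\|x_n-z\|^2,\qquad g_n=\|x_n-z\|^2-\|y_n-z\|^2.$$

Thus $g_n$ is the decrease of the squared error in passing from $x_n$ to $y_n$.

**Lemma 3.1.** *Under the hypotheses of this section, for every $n$,*

(i) $\|u_n-z\|^2\le s_n-\|x_n-u_n\|^2$;

(ii) $g_n\ge\beta_n(1-\beta_n)\big(\|x_n-u_n\|^2+\|x_n-Tu_n\|^2\big)\ge0$.

*Proof.* Take $y=z$ in (1.1). Since $G(u_n,z)\le0$, we get $\langle z-u_n,u_n-x_n\rangle\ge0$, which is equivalent to (i). For (ii), insert $\|Tu_n-z\|\le\|u_n-z\|$ and (i) into the identity

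$$\|y_n-z\|^2=\beta_ns_n+(1-\beta_n)\|Tu_n-z\|^2-\beta_n(1-\beta_n)\|x_n-Tu_n\|^2.\qquad\square$$

**Corollary 3.2.** *Under the same hypotheses, let $B$ be a bounded closed convex set disjoint from $\Omega$. Then there is $\delta>0$ such that $g_n\ge\delta$ whenever $y_n\in B$.*

*Proof.* Otherwise, by weak compactness, there is a sequence of indices, possibly with repetitions, along which $g_n\to0$ and $y_n\rightharpoonup p\in B$. All limits below are taken along these indices.

By Lemma 3.1(ii), $x_n-u_n$ and $x_n-Tu_n$ tend to $0$, and so does $x_n-y_n=(1-\beta_n)(x_n-Tu_n)$. Hence $u_n\rightharpoonup p$ and $Tu_n-u_n\to0$. In particular, $u_n$ is bounded along these indices. For each $v\in H$, condition (E2), the scheme (1.1) and the nonexpansiveness of $T$ give

$$G(v,u_n)\le\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\to0,$$

$$h_v(u_n)\le\big(\|v-u_n\|+\|Tu_n-u_n\|\big)^2-\|v-u_n\|^2\to0.$$

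By weak lower semicontinuity, $p$ satisfies (2.1). Thus $p\in B\cap\Omega$, a contradiction. □

**Theorem 3.3.** *Let $G:H\times H\to\mathbb R$ satisfy (E1)–(E4), let $T:H\to H$ be nonexpansive, and suppose that $\Omega=Fix(T)\cap EP(G)\ne\emptyset$. Let $f$ be an $\alpha$-contraction, let $A$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$. Let $r_n>0$ and $\alpha_n,\beta_n\in\,]0,1[$ satisfy (R1), (A1) and (B1).*

*Then the sequences $(x_n)$ and $(u_n)$ defined by (1.1) converge strongly to the unique solution $z\in\Omega$ of (1.2).*

*Proof.* Put $b=\gamma f(z)-Az$, $\mu=\frac23(\bar\gamma-\gamma\alpha)>0$, and

$$q(y)=2\langle b,y-z\rangle-\mu\|y-z\|^2=\frac{\|b\|^2}{\mu}-\mu\Big\|y-z-\frac b\mu\Big\|^2.$$

The last line of (1.1) reads $x_{n+1}=y_n+\alpha_nw_n$, where

$$w_n=b+\gamma\big(f(x_n)-f(z)\big)-A(y_n-z).$$

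Since $\|y_n-z\|^2=s_n-g_n\le s_n$, we have $\|w_n\|^2\le L(1+s_n)$ with $L=\|b\|^2+(\|A\|+\gamma\alpha)^2$, and

$$\begin{aligned}
2\langle w_n,y_n-z\rangle&\le2\langle b,y_n-z\rangle+2\gamma\alpha s_n-2\bar\gamma(s_n-g_n)\\
&\le q(y_n)-2\mu s_n+2\bar\gamma g_n.
\end{aligned}$$

Expanding $s_{n+1}=\|(y_n-z)+\alpha_nw_n\|^2$ therefore gives

$$s_{n+1}\le(1-2\mu\alpha_n+L\alpha_n^2)s_n+L\alpha_n^2+\alpha_nq(y_n)-(1-2\bar\gamma\alpha_n)g_n.$$

Fix $\varepsilon>0$. For large $n$ we have $L\alpha_n\le\min\{\mu,\varepsilon\}$ and $\mu\alpha_n\le\bar\gamma\alpha_n\le\frac14$, so that

$$s_{n+1}\le(1-\mu\alpha_n)s_n+\varepsilon\alpha_n+\Big[\alpha_nq(y_n)-\frac{g_n}2\Big].\tag{3.1}$$

The set $B=\{y\in H:q(y)\ge\varepsilon\}$ is a closed ball, possibly a point or empty. It is disjoint from $\Omega$, because $q\le0$ on $\Omega$ by (1.2). Let $\delta$ be given by Corollary 3.2.

- If $y_n\notin B$, the bracket in (3.1) is at most $\varepsilon\alpha_n$.
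- If $y_n\in B$, it is at most $\alpha_n\|b\|^2/\mu-\delta/2$, which is negative for large $n$.

Hence there is $N$ such that, for every $n\ge N$, we have $1-\mu\alpha_n>0$ and (1.3) holds, that is,

$$s_{n+1}-\frac{2\varepsilon}\mu\le(1-\mu\alpha_n)\Big(s_n-\frac{2\varepsilon}\mu\Big).$$

Since $\prod_{n\ge N}(1-\mu\alpha_n)=0$ by (A1), iterating gives $\limsup_ns_n\le2\varepsilon/\mu$. As $\varepsilon$ is arbitrary, $x_n\to z$. Lemma 3.1(i) then gives $u_n\to z$. □

**Remark 3.4.** Theorem 3.3 contains [5, Theorem 3.3], which assumes in addition that $A$ is self-adjoint and that $r_n-r_{n-1}\to0$ (condition (R2) there). The first assumption is unnecessary because the norm of $I-\alpha_nA$ is never estimated. The second is unnecessary because $u_n$ is never compared with $u_{n+1}$. Arguments of Maingé's type [1, 7, 11] also avoid conditions such as (R2), so what we claim is the simpler proof and not these relaxations.
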